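\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{ass}{\bf Assumption}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\m}{{\rm m}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\W}{\mathcal W}
\newcommand{\proofnow}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Least Pole Order for Prescribed-time Cooperative Output Regulation with Multi-input Agents or Two-way Links}
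\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how singular the gains must be in the prescribed-time cooperative output regulation (PTCOR) of linear heterogeneous multi-agent systems with controllable followers. The controllers are linear and of distributed feedforward type, and their gains are analytic up to the prescribed time $T$, apart from a pole of order at most $k$ at $T$. For $k=1$, Zuo, Zhu, Wang and Chen require every input matrix $B_i$ to have full row rank $n_i$. We prove that, on any directed graph, every strongly connected component of followers must satisfy $(k-1)\sum\rank B_i\geq\sum r_i$, where $r_i$ is the codimension of the sum of the range of $B_i$ and the bounded output-nulling subspace. When the latter subspaces are trivial, the condition reads $k\sum\rank B_i\geq\sum n_i$. Under the standard assumptions of cooperative regulation, the condition is also sufficient if every follower has at least two independent inputs, or if the links between followers are two-way. The least pole order is then fixed by averages over components rather than by controllability indices. A directed network of four single-input followers shows that the condition is not always sufficient. Under corresponding graph conditions, we also obtain the least pole order of the state observers of observable followers, and the exact trade-off between pole order and additional controller states.
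\end{abstract}

\section{Introduction}
In cooperative output regulation (COR), the followers of a multi-agent system (MAS) track a signal generated by a leader that only some of them can observe. The distributed feedforward method \cite{SuHuang} solves this problem asymptotically by estimating the leader's state at every follower. Prescribed-time control \cite{Song} replaces asymptotic convergence by exact convergence at a chosen time $T$, using powers of $\mu(t)=1/(T-t)$ as gains. It has been developed for observers \cite{Holloway}, for consensus \cite{Wang}, and for COR \cite{Chen,Zuo}.

The highest power of $\mu$ in a controller, its \emph{pole order}, determines how fast the gains grow. The designs of \cite{Song,Holloway} use order at least $n$ for a chain of $n$ integrators. Designs based on parametric Lyapunov equations \cite{Zhou,Xie} have gains rational in $\mu$, whose growth is governed by the controllability index. On the converse side, Shakouri \cite{Shakouri} and Abdel Aal \emph{et al.} \cite{AbdelAal} show that the gain must be unbounded, and indeed nonintegrable. These bounds do not depend on the plant and exclude only orders below one.

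Zuo, Zhu, Wang and Chen \cite{Zuo} relate the gain to the plant. They solve the PTCOR problem with gains of order one when the input and measurement matrices of each follower have rank equal to its state dimension, and they argue that these ranks are necessary for their controllers. This leaves open what replaces the rank condition at order $k$, and whether it must hold for each follower separately. We show that it becomes a condition on the strongly connected components of the network. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering
\caption{Pole Orders in Linear Prescribed-time Control}\label{tab}
\begin{tabular}{p{1.7cm}p{4.6cm}p{4.6cm}p{4.6cm}}
\toprule
\textbf{Work}&\textbf{Plants}&\textbf{Order achieved}&\textbf{Converse}\\ \midrule
\cite{Song}&Normal form of order $n$&At least $n$&---\\
\cite{Zhou,Xie}&Classes of controllable pairs&Governed by the controllability index&---\\
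\cite{Shakouri,AbdelAal}&No plant structure&---&Unbounded, nonintegrable gain\\
\cite{Zuo}&MASs with $\rank B_i=n_i$&$1$&Rank condition for order $1$\\
This paper&MASs with controllable followers&$1+\max_\C\lceil r_\C/b_\C\rceil$, with multi-input followers or two-way links&The same number, on every directed graph\\ \bottomrule
\end{tabular}
\end{table}

Our results concern linear distributed feedforward controllers whose gains are analytic except for a pole at $T$. Let $b_\C$ be the total input rank of a strongly connected component $\C$. Let $r_\C$ be the total number of its state directions that remain after removing the directly actuated ones and those from which the regulated output can be held at zero with bounded signals. The contributions are the following.

(1) On every directed graph, PTCOR with pole order $k$ requires $(k-1)b_\C\geq r_\C$ for every $\C$. For $k=1$ this gives the exact solvability condition. It agrees with the input rank condition of \cite{Zuo} when the whole state must be regulated, and corrects it in general.

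(2) For controllable followers the bound is attained on every directed graph if each follower has two or more independent inputs, and for any numbers of inputs if the links between followers are two-way. Followers can therefore pool their actuators although they are not physically coupled. A chain of $n\geq3$ integrators needs order $n$ on its own, but only order two in any connected two-way network with $n-2$ single integrators. Even an isolated follower needs order at most $\lceil n_i/\rank B_i\rceil$, whatever its controllability index. We also prove that some restriction is needed for single-input followers on directed graphs.

(3) Under corresponding graph conditions, we find the least pole order of the state observers of observable followers, and the least number of additional controller states for each pole order.

Several tools are classical. The lower bound applies the Perron--Lettenmeyer count of analytic solutions \cite{HSW,Malgrange} to the adjoint system. Linking all inputs into one chain goes back to Heymann \cite{Heymann}, and lowering the gain power by additional states to Astolfi and Marconi \cite{Astolfi}. To fit the feedback to the graph, we combine formal gauge transformations \cite{Wasow} with the nilpotent-Jacobian condition from the theory of spectrally arbitrary patterns \cite{Drew,Garnett}.

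Section~\ref{sec:problem} states the problem. Section~\ref{sec:condition} gives the criterion and proves the negative results. Section~\ref{sec:design} constructs the gains, and Section~\ref{sec:stability} analyzes the closed loop. Sections~\ref{sec:examples} and~\ref{sec:conclusion} contain examples and conclusions.

{\it Notations:} We write $s=T-t$. A dot denotes $d/dt$, a prime denotes $d/ds$, and $O(\cdot)$ refers to $s\downarrow0$. For a formal series, $O(s^j)$ means that no lower power occurs. The ring of real formal power series is $\R[[s]]$. The unit vectors are $\mathbf e_j$, the adjugate of a matrix is $\adj(\cdot)$, and $\lambda^{\underline j}=\lambda(\lambda-1)\cdots(\lambda-j+1)$. Symbols without a follower index denote stacked vectors and block matrices, unless a single follower is under discussion.

\section{Problem Formulation}\label{sec:problem}
As in \cite{Zuo}, the followers $i\in\bar{\mathcal V}=\{1,\dots,N\}$ and the leader are
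\begin{equation}\label{plant}
\begin{aligned}
\dot x_i&=A_ix_i+B_iu_i+E_i\upsilon_0, & e_i&=C_ix_i+D_iu_i+F_i\upsilon_0,\\
y_i&=C_i^\m x_i+D_i^\m u_i+F_i^\m\upsilon_0, & \dot\upsilon_0&=S_0\upsilon_0 ,
\end{aligned}
\end{equation}
with state $x_i\in\R^{n_i}$, input $u_i$, regulated output $e_i$ and measurement $y_i$. The initial time is zero, and $e^{S_0t}$ is bounded for $t\geq0$.

The communication graph $\mathcal G$ has nodes $0,\dots,N$, with weight $a_{ij}>0$ if there is an edge $j\to i$ and $a_{ij}=0$ otherwise. Let $H$ be its Laplacian without the row and column of the leader. We fix a graph $\bar{\mathcal G}$ on $\bar{\mathcal V}$ formed by those edges of $\mathcal G$ that may carry feedback signals. It may contain all edges between followers, some of them, or none. The set $\mathcal N_i$ consists of $i$ and all $j$ with $j\to i$ in $\bar{\mathcal G}$. A \emph{component} is a strongly connected component of $\bar{\mathcal G}$.

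Let $\mu(t)=1/(T-t)$ for $t<T$ and $\mu(t)=1/T$ for $t\geq T$.

\begin{definition}\label{def:order}
Let $k\geq1$ be an integer. A matrix function $K$ is a \emph{gain of order $k$} if it is constant on $[T,\infty)$ and $K=\mu^k\hat K$ on $[0,T)$, where $\hat K$ is real analytic on the closed interval $[0,T]$.
\end{definition}

Thus ``order $k$'' includes all lower orders, and it covers every polynomial $K_0+\mu K_1+\dots+\mu^kK_k$. We keep the distributed observer of \cite{Zuo},
\begin{equation}\label{do}
\dot\upsilon_i=S_0\upsilon_i+\psi\mu\sum_{j=0}^Na_{ij}(\upsilon_j-\upsilon_i),\qquad\psi>0 .
\end{equation}
With $(X_i,U_i)$ from Assumption~\ref{ass:plant} below, the state feedback controller is
\begin{equation}\label{sf}
u_i=U_i\upsilon_i+\sum_{j\in\mathcal N_i}K_{ij}(t)(x_j-X_j\upsilon_j).
\end{equation}
The measurement output feedback controller is \eqref{sf} with $x_j$ replaced by $\hat x_j$, where
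\begin{equation}\label{obs}
\dot{\hat x}_i=A_i\hat x_i+B_iu_i+E_i\upsilon_i+\sum_{j\in\mathcal N_i}L_{ij}(t)\big(y_j-C_j^\m\hat x_j-D_j^\m u_j-F_j^\m\upsilon_j\big).
\end{equation}
The controllers of \cite{Zuo} have this form, with $K_{ii}$ and $L_{ii}$ affine in $\mu$ and all other blocks zero.

\begin{definition}\label{def:ptcor}
A controller \emph{solves the PTCOR problem} if the following holds for every initial condition of the closed loop. The state has a limit as $t\uparrow T$, from which the solution is continued. All states and inputs are bounded on $[0,\infty)$. Each $e_i$ tends to zero as $t\uparrow T$ and vanishes for $t\geq T$. With \eqref{obs}, the last property is also required of $\hat x_i-x_i$.
\end{definition}

\begin{definition}\label{def:W}
The \emph{bounded output-nulling subspace} $\W_i$ is the set of initial states of $\dot x=A_ix+B_iu$ from which some bounded measurable input keeps $x$ bounded and $C_ix+D_iu=0$ almost everywhere on $[0,\infty)$. We put
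\[
b_i=\rank B_i,\qquad c_i=\rank C_i^\m,\qquad r_i=n_i-\dim(\W_i+\im B_i),
\]
and denote the sums of $n_i,b_i,c_i,r_i$ over a component $\C$ by $n_\C,b_\C,c_\C,r_\C$.
\end{definition}

Clearly $r_i\leq n_i-b_i$, with equality when $\W_i=\{0\}$.

\section{Sufficient and Necessary Condition}\label{sec:condition}
\begin{ass}\label{ass:plant}
Each pair $(A_i,B_i)$ is controllable, and there are $X_i,U_i$ with
\[
X_iS_0=A_iX_i+B_iU_i+E_i,\qquad 0=C_iX_i+D_iU_i+F_i .
\]
\end{ass}
\begin{ass}\label{ass:graph}
Every follower is reachable from node $0$ in $\mathcal G$.
\end{ass}

The construction needs one further property of the graph.

\begin{definition}\label{def:ear}
The graph $\bar{\mathcal G}$ satisfies the \emph{ear condition} for positive integers $(b_i)$ if every component can be built from one of its followers by repeating the following step. Take a directed path $i_0\to i_1\to\dots\to i_h\to i_{h+1}$ whose ends, possibly equal, are already present, and whose interior followers are new and distinct. At most one interior follower may have $b_i=1$. Add the interior followers.
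\end{definition}

\begin{remark}\label{rem:ear}
The ear condition holds on every directed graph if all $b_i\geq2$. Indeed, take an edge from the present followers to a new follower of the component, followed by a shortest path back. It holds for arbitrary $(b_i)$ if each component is connected by its two-way links, since one can take $h=1$ at every step.
\end{remark}

\begin{theorem}\label{thm:main}
Consider \eqref{plant}--\eqref{sf} under Assumptions~\ref{ass:plant} and~\ref{ass:graph}, and let $k\geq1$. If the PTCOR problem is solved with gains $K_{ij}$ of order $k$, then
\begin{equation}\label{cond}
(k-1)\,b_\C\geq r_\C\qquad\text{for every component }\C .
\end{equation}
Conversely, if \eqref{cond} holds and $\bar{\mathcal G}$ satisfies the ear condition for $(b_i)$, then the problem is solvable with gains of order $k$. Under the ear condition, the least order is therefore $1+\max_\C\lceil r_\C/b_\C\rceil$. It equals $\max_\C\lceil n_\C/b_\C\rceil$ when all $\W_i=\{0\}$.
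\end{theorem}

For the lower bound, consider a system $x'=M(s)x$ in $\R^n$, with $s^kM$ analytic at zero, and its adjoint
\begin{equation}\label{adj}
p'+M\tp p=0 .
\end{equation}
The product $p\tp x$ of two solutions is constant. Hence a solution $p$ is zero if $p\tp x\to0$ for every solution $x$. Fix $\varrho>0$ below the radius of convergence of $s^kM$. Let $\mathcal H$ be the Banach space of series $p=\sum_{j\geq0}p_js^j$, $p_j\in\R^n$, with norm $\sum\|p_j\|\varrho^j$, and let $\mathcal H_0=\{p\in\mathcal H:p_0=0\}$. The next lemma is a form of the Perron--Lettenmeyer theorem \cite{HSW,Malgrange}.

\begin{lemma}\label{lem:index}
Let $\mathcal P\subset\mathcal H$ be a closed subspace of finite codimension $d$ such that $M\tp p$ has no pole at zero for $p\in\mathcal P$. Then
\[
\mathcal T:\mathcal P\to\mathcal H_0,\qquad \mathcal Tp=p-p(0)+\int_0^sM\tp p ,
\]
is a Fredholm operator of index $n-d$. In particular, \eqref{adj} has at least $n-d$ independent solutions in $\mathcal P$.
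\end{lemma}
\proofnow
The map $p\mapsto p-p(0)$ has index $n$ on $\mathcal H$, hence index $n-d$ on $\mathcal P$. The map $p\mapsto s^{-k}(s^kM\tp)p$ is bounded from $\mathcal P$ to $\mathcal H$. Integration has norm at most $\varrho/(j+1)$ on series that are $O(s^j)$, so it is a norm limit of operators of finite rank. A compact perturbation preserves the index. Finally, $\mathcal Tp=0$ is equivalent to \eqref{adj}.
\eproof

\noindent{\bf Proof of Theorem~\ref{thm:main}: }(\textbf{\emph{Necessity}})
Fix $\C$. Start all $\upsilon_j$, including $\upsilon_0$, and all $x_j$ with $j\notin\C$ at zero. The $\upsilon_j$ stay at zero. So do the followers outside $\C$ that have a path to $\C$, because they are not reachable from $\C$. The stacked state of $\C$ thus obeys $x'=Mx$ with $M=-A-BK$, and its initial value is arbitrary. Definitions~\ref{def:ptcor} and~\ref{def:W} show that every solution tends, as $s\downarrow0$, to a point of $\W=\prod_{i\in\C}\W_i$.

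Apply Lemma~\ref{lem:index} to
\begin{equation}\label{P}
\mathcal P=\{p\in\mathcal H:\ B\tp p=O(s^k)\},
\end{equation}
which has codimension $kb_\C$. We obtain $\dim\ker\mathcal T\geq n_\C-kb_\C$. For $p\in\ker\mathcal T$ we have $p(0)\in(\im B)^\perp$. If also $p(0)\in\W^\perp$, then $p\tp x\to0$ for every solution $x$, and so $p=0$. Evaluation at zero therefore embeds $\ker\mathcal T$ in $(\im B)^\perp/(\W+\im B)^\perp$. This gives
\[
n_\C-kb_\C\leq n_\C-b_\C-r_\C ,
\]
which is \eqref{cond}.

(\textbf{\emph{Sufficiency}}) This is Theorem~\ref{thm:sf} below.
\eproof

\begin{remark}
A graph without edges satisfies the ear condition. On every graph, order one is therefore possible if and only if $\W_i+\im B_i=\R^{n_i}$ for all $i$. If $\W_i=\{0\}$, this is the condition $\rank B_i=n_i$ of \cite{Zuo}. In general it is weaker, and Section~\ref{ex:one} shows that the necessity part of \cite[Theorem~3.1]{Zuo} needs an additional hypothesis.
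\end{remark}

Now give follower $i$ an additional controller state $x_i^{\rm c}$ of dimension $n_i^{\rm c}\geq0$. Let $u_i-U_i\upsilon_i$ and $\dot x_i^{\rm c}$ be arbitrary linear functions of $x_j-X_j\upsilon_j$ and $x_j^{\rm c}$, $j\in\mathcal N_i$, with gains of order $k$.

\begin{corollary}\label{cor:dyn}
Under Assumptions~\ref{ass:plant} and~\ref{ass:graph}, such a controller can solve the PTCOR problem only if
\[
(k-1)\sum_{i\in\C}(b_i+n_i^{\rm c})\geq r_\C\qquad\text{for every component }\C.
\]
This is sufficient under the ear condition for $(b_i+n_i^{\rm c})$. In particular, under the ear condition for $(b_i)$ and for $k\geq2$, the least number of additional states in $\C$ is $\max\{0,\lceil r_\C/(k-1)\rceil-b_\C\}$, and they may be placed anywhere in $\C$.
\end{corollary}
\proofnow
Append $x_i^{\rm c}$ to the plant and treat its derivative as an input. Assumption~\ref{ass:plant} persists, with $X_i$ and $U_i$ extended by zero. The subspace $\W_i$ becomes $\W_i\times\R^{n_i^{\rm c}}$, the input rank becomes $b_i+n_i^{\rm c}$, and $r_i$ is unchanged. Apply Theorem~\ref{thm:main}.
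\eproof

For an isolated chain of $n\geq2$ integrators with $\W_i=\{0\}$, order two thus costs exactly $n-2$ additional states. The same number appears in the observer of \cite{Astolfi}.

The ear condition cannot simply be omitted.

\begin{proposition}\label{prop:counter}
Let $k\geq2$ and let $\upsilon_0$ be a constant scalar available to four followers. Let follower $1$ be a chain of $4k-3$ integrators, let the others be single integrators, and let $e_i=x_{i1}-\upsilon_0$. Let $\bar{\mathcal G}$ have the edges
\[
1\to2,\quad2\to3,\quad2\to4,\quad3\to1,\quad4\to1 .
\]
Then \eqref{cond} holds, but no controller \eqref{do}--\eqref{sf} with gains of order $k$ solves the PTCOR problem.
\end{proposition}
\proofnow
We use two classical facts about \eqref{adj}.
\begin{itemize}
\item[(F1)] If $k\geq2$ and $(s^kM)|_{s=0}$ is not nilpotent, then zero is an irregular singular point \cite{Moser}. At an irregular singular point there is a divergent formal power series $\hat p$ for which $\hat p'+M\tp\hat p$ is a convergent Laurent series \cite{Malgrange}.
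\item[(F2)] Every formal power series solution is the asymptotic expansion, as $s\downarrow0$, of an actual solution \cite[Section~7.2]{vdPS}.
\end{itemize}
Taking real or imaginary parts, we may use both over $\R$.

There is one component, and $\W_i=\{0\}$, $n_\C=4k$, $b_\C=4$. So \eqref{cond} holds with equality. Suppose that a controller exists. Put $M=-A-BK$ and $K_*=(s^kK)|_{s=0}$. All solutions of $x'=Mx$ tend to zero, so no nonzero solution of \eqref{adj} is bounded.

First, the four rows of $K_*$ are independent. Otherwise take $\gamma\neq0$ with $\gamma\tp K_*=0$, and enlarge \eqref{P} by allowing $B\tp p_{k-1}\in\R\gamma$. Then $M\tp p$ still has no pole and the codimension is $4k-1$. Lemma~\ref{lem:index} gives a nonzero analytic solution of \eqref{adj}, a contradiction.

Second, $BK_*$ is nilpotent. Otherwise take $\hat p$ from (F1) and delete its first $k$ terms. Then $f=\hat p'+M\tp\hat p$ belongs to $\mathcal H$ for small $\varrho$. On \eqref{P}, the operator $\mathcal T$ is injective and has index zero, so it is onto. Choose $p$ with $\mathcal Tp=\int_0^sf$. Then $\hat p-p$ is a nonzero formal solution, and (F2) gives a nonzero bounded solution, again a contradiction.

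The $4\times4$ matrix $Z=K_*B$ is therefore nilpotent. No link is two-way, so $Z_{ij}Z_{ji}=0$ for $i\neq j$, and $0=\tr Z^2=\sum_iZ_{ii}^2$. Hence $Z_{33}=Z_{44}=0$. Rows $3$ and $4$ of $K_*$ are then both supported on the scalar state $x_2$, which contradicts their independence.
\eproof

\section{Prescribed-time Stabilization of a Component}\label{sec:design}
We first reduce each follower to $b_i$ integrator chains. We then make all chains of a component behave as one scalar Euler equation, using only the edges of the graph.

\subsection{State Transformation and Error System}
Put $\tilde\upsilon_i=\upsilon_i-\upsilon_0$, $\bar x_i=x_i-X_i\upsilon_0$, $\tilde u_i=u_i-U_i\upsilon_0$ and $\tilde x_i=\hat x_i-x_i$, with $\tilde x=0$ for state feedback. The regulator equations give
\begin{equation}\label{err}
\dot{\bar x}=A\bar x+B\tilde u,\qquad e=C\bar x+D\tilde u,\qquad \tilde u=K\bar x+\delta,\qquad \delta=U\tilde\upsilon+K(\tilde x-X\tilde\upsilon).
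\end{equation}
The next lemma concerns one follower, whose index is omitted. Part (i) is a standard argument of geometric control \cite{TSH}.

\begin{lemma}\label{lem:normal}
Let $(A,B)$ be controllable.

(i) There is a matrix $\bar K$ such that $A_c=A+B\bar K$ leaves $\W$ invariant, $(C+D\bar K)\W=\{0\}$, and $e^{A_ct}$ is bounded on $\W$ for $t\geq0$.

(ii) There are a constant matrix $G$ and an entire matrix function $\Theta(s)$, with $\ker\Theta(0)\subset\W$, such that along $\dot{\bar x}=A_c\bar x+BG\bar u$ the vector $\eta=\Theta(s)\bar x$ satisfies
\begin{equation}\label{normal}
\eta'=\mathsf A\eta+\mathsf B\big(\Phi\eta+\Omega(s)\bar u\big).
\end{equation}
Here $(\mathsf A,\mathsf B)$ consists of $b$ integrator chains of total length $r+b$, $\Phi$ is constant, $\Omega$ is entire, and $\Omega(0)$ is invertible.

If $\W=\{0\}$, one can take $\bar K=0$ and $\Theta$ constant and invertible.
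\end{lemma}
\proofnow
(i) A trajectory as in Definition~\ref{def:W} stays in $\W$. Hence $(Ax,Cx)\in(\W\times\{0\})+\im[B\tp\ D\tp]\tp$ almost everywhere, and by continuity at $t=0$. Choosing inputs on a basis of $\W$ gives a matrix $K^0$ with the first two properties. Every such trajectory then solves $\dot x=(A+BK^0)x+Bw$ on $\W$, with $w$ in $\mathcal U=\{w:Bw\in\W,\ Dw=0\}$. The uncontrollable part of this system on $\W$ therefore has bounded motions. Add to $K^0$ a $\mathcal U$-valued feedback that makes the controllable part Hurwitz.

(ii) Choose $G=[G_1\ G_2]$ so that the columns of $BG$ form a basis of $\im B$ and those of $BG_2$ form a basis of $\W\cap\im B$. Let $G_1$ have $\bar b$ columns. The space $\R^n/\W$ has dimension $r+\bar b$. On it, $(-A_c,-BG_1)$ induces a controllable pair with an injective input matrix. Its controller-form coordinates $\eta^1$ give $\bar b$ chains, with an invertible constant input coefficient. Choose $\Xi$ with $\Xi BG_2=-I$ and put $\eta^2=\Xi e^{A_cs}\bar x$. Then $(\eta^2)'=-\Xi e^{A_cs}BG\bar u$, which gives $b-\bar b$ chains of length one. For $\eta=(\eta^1,\eta^2)$, the matrix $\Omega(0)$ is block triangular with invertible diagonal blocks. Finally, $\eta^1=0$ means $\bar x\in\W$.
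\eproof

\subsection{A Nilpotent Matrix on the Graph}
Fix a component and write $b=b_\C$. We call its $b$ chains \emph{channels}. A block matrix \emph{respects the graph} if its block $(i,j)$ vanishes whenever $j\notin\mathcal N_i$. Let $\mathcal S$ be the space of real $b\times b$ matrices, indexed by channels, that respect the graph.

\begin{lemma}\label{lem:nil}
Under the ear condition there is $N_0\in\mathcal S$ such that:
\begin{itemize}
\item[(a)] $N_0$ is nilpotent;
\item[(b)] each of $\ker N_0$ and $\ker N_0\tp$ is spanned by a single vector without zero entries;
\item[(c)] the map sending a matrix of $\mathcal S$ to its characteristic polynomial is, at $N_0$, a submersion into the space of monic polynomials of degree $b$.
\end{itemize}
Moreover,
\begin{equation}\label{transv}
\mathcal S+\{ZN_0-N_0Z:\ Z\in\R^{b\times b}\}=\R^{b\times b}.
\end{equation}
\end{lemma}

Properties (a) and (c) are the nilpotent-Jacobian condition of \cite{Drew}, and its relation to commutators is the idea of \cite{Garnett}. Constructions for particular trees and pattern extensions appear in \cite{Bergsma,Kim}.

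\medskip
\proofnow
We prove (a)--(c) for a growing set of channels, starting from one channel and the matrix $0$. One step adds blocks $1,\dots,h$ of new channels. Each block has size one or two and lies in a single follower, and at most one block has size one. The graph allows entries from an old channel $\sigma_-$ to block $1$, from each block to the next, and from block $h$ to an old channel $\sigma_+$. A path in Definition~\ref{def:ear} gives such a step if we take $\min\{b_i,2\}$ channels from each new follower. Any further channel of a follower already present is added by a step with $h=1$. These steps exhaust the component.

Let $N_0$ have the properties on $m$ channels, and let $\bar m$ be the number of channels after the step. For monic polynomials $d_1,\dots,d_h$ whose degrees are the block sizes, let $(J,\beta,\gamma\tp)$ be the series connection of the companion realizations of $1/d_1,\dots,1/d_h$. For a matrix $Y$ on the old channels that respects the graph, and for $\rho\in\R$, the matrix
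\[
\tilde N=\begin{bmatrix}Y&\rho\,\mathbf e_{\sigma_+}\gamma\tp\\ \beta\,\mathbf e_{\sigma_-}\tp&J\end{bmatrix}
\]
also respects the graph. A Schur complement gives
\begin{equation}\label{schur}
\det(\theta I-\tilde N)=\det(\theta I-Y)\prod_jd_j(\theta)-\rho\,g(Y,\theta),\qquad g(Y,\theta)=\mathbf e_{\sigma_-}\tp\adj(\theta I-Y)\,\mathbf e_{\sigma_+}.
\end{equation}
By (b), $\adj N_0$ has no zero entry, so $g_0=g(N_0,0)\neq0$. By (c), there is a smooth map $\Sigma$, defined near $\theta^m$, that assigns to a monic polynomial a matrix that respects the graph and has that characteristic polynomial, with $\Sigma(\theta^m)=N_0$. For monic $\hat d_0$ of degree $m$ and monic $\hat d_j$ of degree $\deg d_j$, set
\[
Y=\Sigma\big(\tau^m\hat d_0(\theta/\tau)\big),\qquad d_j(\theta)=\tau^{\deg d_j}\hat d_j(\theta/\tau),\qquad\rho=-\tau^{\bar m}/g_0 .
\]
Then \eqref{schur} becomes
\begin{equation}\label{scaled}
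\tau^{-\bar m}\det(\tau\theta I-\tilde N)=\prod_{j=0}^h\hat d_j(\theta)+\frac{g(Y,\tau\theta)}{g_0}.
\end{equation}
The right side is smooth at $\tau=0$, where it equals $\prod_j\hat d_j+1$.

The polynomial $\theta^{\bar m}-1$ has simple roots, among them $1$ and $\lfloor(\bar m-1)/2\rfloor$ nonreal conjugate pairs. As $m\geq1$, there are enough pairs for the blocks of size two. So $\theta^{\bar m}-1=\prod_j\hat d_j$ for pairwise coprime real factors of the required degrees. At these factors and $\tau=0$, the right side of \eqref{scaled} is $\theta^{\bar m}$. By coprimality, its Jacobian with respect to the $\bar m$ free coefficients of the factors is invertible. The implicit function theorem gives, for small $\tau>0$, nearby factors for which \eqref{scaled} equals $\theta^{\bar m}$ and the Jacobian is still invertible. This proves (a) and (c) for $\tilde N$.

Since all $\hat d_j(0)\neq0$, the matrices $Y$ and $J$ are invertible. A null vector $(x,w)$ of $\tilde N$ satisfies
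\[
x=-\rho(\gamma\tp w)Y^{-1}\mathbf e_{\sigma_+},\qquad w=-x_{\sigma_-}J^{-1}\beta .
\]
Thus the kernel is a line, and $x$ is proportional to $(\adj Y)\mathbf e_{\sigma_+}$, which has no zero entry for small $\tau$. The vector $w$ is the equilibrium of the series connection for the constant input $x_{\sigma_-}$. Each of its blocks is nonzero, because each static gain $1/d_j(0)$ is nonzero. The same argument applies to $\tilde N\tp$. A rotation of coordinates in each block of size two now makes all entries of both null vectors nonzero. It acts within a follower, so it preserves the space of allowed matrices, and hence (a) and (c). This completes the induction.

By (a) and (b), $N_0$ is similar to one Jordan block, so the commutators in \eqref{transv} form a subspace of codimension $b$. This subspace lies in the kernel of the differential of the characteristic polynomial on $\R^{b\times b}$. By (c), that kernel has codimension $b$ and together with $\mathcal S$ spans $\R^{b\times b}$. This proves \eqref{transv}.
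\eproof

\subsection{Assignment of Convergence Exponents}
\begin{definition}
A system $\eta'=M(s)\eta$ has \emph{exponents $\Lambda$ with loss $\kappa$}, where $\Lambda$ is a real diagonal matrix, if for small $s>0$ a change of variables $\eta=P(s)\zeta$ with $P,P^{-1}=O(s^{-\kappa})$ transforms it into $\zeta'=(\Lambda/s+O(1))\zeta$.
\end{definition}

\begin{lemma}\label{lem:assign}
Let a component satisfy the ear condition, and let its followers have the form \eqref{normal}, with $b$ channels of total length $n\leq kb$. Let $\Lambda=\diag\{\lambda_1,\dots,\lambda_n\}$ have distinct real entries. Then there is a polynomial matrix $\hat K(s)$ respecting the graph such that the closed loop with $\bar u=s^{-k}\hat K(s)\eta$ has exponents $\Lambda$ with loss $kn$.
\end{lemma}
\proofnow
We first construct formal objects: a matrix $\Psi$ over $\R[[s]]$ respecting the graph, and a matrix $P$, such that
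\begin{equation}\label{formal}
P'+P\Lambda/s=(\mathsf A+s^{-k}\mathsf B\Psi)P,\qquad P=Q\Delta V .
\end{equation}
Here $Q$ is invertible over $\R[[s]]$, $V$ is constant and invertible, and $\Delta$ is diagonal, with entries $s^j$ for integers $|j|\leq kn$.

Put $a=n-b$. If $a=0$, then $\mathsf A=0$ and $\mathsf B=I$, and we take $P=I$, $\Psi=s^{k-1}\Lambda$. In Steps 1--4, let $a\geq1$, which forces $k\geq2$. Let channel $\sigma$ have length $a_\sigma+1$, and partition $\{1,\dots,a\}$ into sets $I_\sigma$ of size $a_\sigma$.

\emph{Step 1: A model with a pole of order $k$.}
Define $\epsilon_j$ by $\prod_i(\lambda-\lambda_i)=\lambda^{\underline n}-\sum_{j<n}\epsilon_j\lambda^{\underline j}$. For an indeterminate scalar function $\phi$, consider the differential expressions
\[
\xi^0_j=\phi^{(j-1)}\ \ (1\leq j\leq a),\qquad z^0_j=s^{k(j-1)}\phi^{(a+j-1)}\ \ (1\leq j\leq b),\qquad
w=s^{kb}\Big(\phi^{(n)}-\sum_{j<n}\epsilon_js^{j-n}\phi^{(j)}\Big).
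\]
The Euler equation $w=0$ has the solutions $s^{\lambda_i}$. We have $(\xi_j^0)'=\xi^0_{j+1}$ for $j<a$, $(\xi^0_a)'=z^0_1$, and
\begin{align*}
s^k(z_j^0)'&=k(j-1)s^{k-1}z^0_j+z^0_{j+1}\qquad(j<b),\\
s^k(z_b^0)'&=k(b-1)s^{k-1}z^0_b+\sum_{j=1}^a\epsilon_{j-1}s^{kb-n+j-1}\xi^0_j+\sum_{j=1}^b\epsilon_{a+j-1}s^{(k-1)(b-j+1)}z^0_j+w .
\end{align*}
No negative power occurs, because $kb\geq n$. So these identities have the form
\begin{equation}\label{model}
\xi'=M_{11}\xi+M_{12}z,\qquad s^kz'=M_{21}\xi+M_{22}z+gw ,
\end{equation}
with coefficients in $\R[[s]]$, where $M_{22}(0)$ is the upper shift matrix and $g=\mathbf e_b$.

Make the constant change $\xi=W\xi^0$, $z=Z_0z^0$. Here $W=(i^{\,j})_{i,j=1}^a$, and $Z_0$ conjugates the shift matrix to the matrix $N_0$ of Lemma~\ref{lem:nil}. Now $M_{22}(0)=N_0$, and $\ell\tp=\mathbf e_b\tp Z_0^{-1}$ satisfies $\ell\tp N_0=0$ and $\ell\tp g(0)=1$.

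\emph{Step 2: Fitting the model to the graph.}
We transform \eqref{model}, keeping its form, so that
\begin{itemize}
\item[(T1)] all coefficients of $M_{22}$ belong to $\mathcal S$;
\item[(T2)] for $i\in I_\sigma$, column $i$ of $M_{21}$ is a multiple of $\mathbf e_\sigma$;
\item[(T3)] for $i\in I_\sigma$, row $i$ of $M_{12}$ is a multiple of $\mathbf e_\sigma\tp$;
\item[(T4)] $M_{11}=0$.
\end{itemize}
Suppose that these hold modulo $s^l$, where $l\geq0$. Apply the following changes in turn, with constant matrices $Z_1,\dots,Z_4$. In the third, $\Pi=I-g\ell\tp/(\ell\tp g)$ is formed from the current $g$.
\[
\begin{array}{lll}
\text{new variable}&\text{effect modulo }s^{l+1}&\text{unchanged modulo }s^{l+1}\\ \hline
z+s^lZ_1z&M_{22}\mapsto M_{22}+s^l(Z_1N_0-N_0Z_1)&\\
z+s^lZ_2\xi&M_{21}\mapsto M_{21}-s^lN_0Z_2&M_{22}\\
\xi+s^{k+l}Z_3\Pi z&M_{12}\mapsto M_{12}+s^lZ_3N_0&M_{22},\,M_{21}\\
\xi+s^{l+1}Z_4\xi&M_{11}\mapsto M_{11}+(l+1)s^lZ_4&M_{22},\,M_{21},\,M_{12}
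\end{array}
\]
The first change is omitted for $l=0$, when (T1) already holds modulo $s$. The table follows by substitution. In the first three changes, differentiating the coefficient contributes only $O(s^{k+l-1})$, which is $O(s^{l+1})$ as $k\geq2$. In the third we also use $\Pi N_0=N_0$, while $\Pi g=0$ keeps $w$ out of the equation for $\xi$. None of the changes affects $M_{22}(0)$, $g(0)$, or any $M_{ij}$ modulo $s^l$.

By \eqref{transv}, we can choose $Z_1$ to obtain (T1) modulo $s^{l+1}$. By Lemma~\ref{lem:nil}(b),
\[
\im N_0+\R\mathbf e_\sigma=\im N_0\tp+\R\mathbf e_\sigma=\R^b\qquad\text{for every }\sigma .
\]
So we can choose $Z_2$ column by column and $Z_3$ row by row to obtain (T2) and (T3) modulo $s^{l+1}$. Then $Z_4$ gives (T4) modulo $s^{l+1}$.

Each change is invertible and equals the identity modulo $s^l$. Their product over all $l$ therefore converges coefficientwise to an invertible matrix $Q_1$ over $\R[[s]]$. The first $a$ rows of $Q_1(0)$ are $[W\ 0]$. Writing $\xi_\sigma=(\xi_i)_{i\in I_\sigma}$, the variables $(\xi,z)=Q_1(\xi^0,z^0)$ satisfy, identically in $\phi$,
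\begin{equation}\label{sparse}
\xi_\sigma'=\beta_\sigma z_\sigma,\qquad s^kz_\sigma'=f_\sigma\tp\xi_\sigma+(M_{22}z)_\sigma+g_\sigma w ,
\end{equation}
where $\beta_\sigma,f_\sigma\in\R[[s]]^{a_\sigma}$ and $M_{22}$ respects the graph.

\emph{Step 3: Each channel is controllable.}
For $a_\sigma\geq1$, we claim that $[\beta_\sigma,\beta_\sigma',\dots,\beta_\sigma^{(a_\sigma-1)}]$ is invertible at $s=0$. Let $\gamma$ be a constant vector with $\gamma\tp\beta_\sigma=O(s^{a_\sigma})$, and write
\[
\gamma\tp\xi_\sigma=\sum_{j=0}^{n-1}\sum_{i\geq0}h_{j,i}\,s^i\phi^{(j)} .
\]
Take $\phi=s^\lambda$ with an integer $\lambda\geq n$. Then $\xi^0$ and $z^0$, and hence $\xi$ and $z$, are $O(s^{\lambda-a})$. In particular $\xi(0)=0$. The first equation of \eqref{sparse} does not involve $w$, and integrating it gives $\gamma\tp\xi_\sigma=O(s^{\lambda-a+a_\sigma+1})$. For $a-a_\sigma\leq d\leq a-1$, the coefficient of $s^{\lambda-d}$ thus vanishes:
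\[
\sum_{j=d}^{n-1}h_{j,j-d}\,\lambda^{\underline j}=0 .
\]
This holds for infinitely many $\lambda$, so $h_{d,0}=0$. The row vector of these $h_{d,0}$ equals $\gamma\tp$ times the submatrix of $W$ formed by the rows $I_\sigma$ and the last $a_\sigma$ columns. That submatrix is a Vandermonde matrix with distinct nodes, up to nonzero row factors. Hence $\gamma=0$, which proves the claim.

\emph{Step 4: Return to integrator chains.}
If $a_\sigma=0$, put $\eta_\sigma=z_\sigma$. Otherwise Step 3 gives $\pi\in\R[[s]]^{a_\sigma}$ with $\pi\tp\beta_\sigma^{(j)}=0$ for $j<a_\sigma-1$ and $\pi\tp\beta_\sigma^{(a_\sigma-1)}=1$. By differentiation, $(\pi^{(i)})\tp\beta_\sigma^{(j)}$ is zero for $i+j<a_\sigma-1$ and equals $(-1)^i$ for $i+j=a_\sigma-1$. So $\pi,\dots,\pi^{(a_\sigma-1)}$ are independent at zero, and
\[
(\pi\tp\xi_\sigma)^{(i)}=(\pi^{(i)})\tp\xi_\sigma\quad(i<a_\sigma),\qquad
(\pi\tp\xi_\sigma)^{(a_\sigma)}=(\pi^{(a_\sigma)})\tp\xi_\sigma+(-1)^{a_\sigma-1}z_\sigma .
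\]
Let $\eta_\sigma$ consist of these $a_\sigma+1$ expressions. It is an invertible function of $(\xi_\sigma,z_\sigma)$ over $\R[[s]]$. Thus $\eta=Q(\xi^0,z^0)$ with $Q$ invertible. As this last change acts within channels, \eqref{sparse} with $w=0$ becomes $\eta'=(\mathsf A+s^{-k}\mathsf B\Psi)\eta$, with $\Psi$ respecting the graph. Substituting $\phi=s^{\lambda_i}$ gives \eqref{formal}, with
\[
\Delta=\diag\{s^{-j+k\max\{j-a,0\}}\}_{j=0}^{n-1},\qquad V=(\lambda_i^{\underline j})_{j,i}.
\]
The matrix $V$ is invertible because the $\lambda_i$ are distinct.

\emph{Step 5: Truncation.}
The formal gain $\Omega^{-1}(\Psi-s^k\Phi)$ respects the graph, since $\Omega$ and $\Phi$ are block diagonal. Let $\hat K$ and $\tilde Q$ be the polynomial truncations of this gain and of $Q$ modulo $s^\nu$, where $\nu=k(2n+1)$. Put $\tilde P=\tilde Q\Delta V$, so that $\tilde P^{\pm1}=O(s^{-kn})$. The actual closed-loop matrix $M$ is meromorphic and differs from the one in \eqref{formal} by $O(s^{\nu-k})$, while $\tilde P-P=O(s^{\nu-kn})$. Hence
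\[
\tilde P^{-1}\big(M\tilde P-\tilde P'\big)-\Lambda/s=O(s^{\nu-k-2kn})=O(1).
\]
The left side is meromorphic, so this formal estimate is also an actual one.
\eproof

\subsection{Cascaded System}
The loss in Lemma~\ref{lem:assign} does not depend on $\Lambda$. It can therefore be absorbed by taking large exponents.

\begin{lemma}\label{lem:cascade}
Let $\eta'=M\eta$ have exponents $\Lambda\geq(\alpha+\kappa)I$ with loss $\kappa$. If $f$ is continuous for $s>0$ and $f=O(s^{\alpha+2\kappa})$, then every solution of $\eta'=M\eta+f$ is $O(s^\alpha)$.
\end{lemma}
\proofnow
The vector $\omega=s^{-\alpha-\kappa}P^{-1}\eta$ satisfies
\[
\dot\omega=-s^{-1}\big(\Lambda-(\alpha+\kappa)I\big)\omega+O(1)\omega+O(1).
\]
Thus $\frac d{dt}\|\omega\|^2\leq{\rm const}\cdot(1+\|\omega\|^2)$ near $T$. So $\omega$ is bounded, and $\eta=s^{\alpha+\kappa}P\omega=O(s^\alpha)$.
\eproof

\section{Stability Analysis}\label{sec:stability}
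\subsection{Distributed Observer}
\begin{lemma}\label{lem:do}
Under Assumption~\ref{ass:graph}, for every $\alpha>0$ and all sufficiently large $\psi$, we have $\tilde\upsilon=O(s^\alpha)$, and $\tilde\upsilon=0$ for $t\geq T$.
\end{lemma}
\proofnow
This is essentially \cite[Lemma~5.1]{Zuo}. The two terms in $\dot{\tilde\upsilon}=(I\otimes S_0-\psi\mu H\otimes I)\tilde\upsilon$ commute, so $\tilde\upsilon(t)=((s/T)^{\psi H}\otimes e^{S_0t})\tilde\upsilon(0)$ for $t<T$. The eigenvalues of $H$ have positive real parts \cite{SuHuang}. Choose $\psi$ so that those of $\psi H$ have real parts above $\alpha$.
\eproof

\subsection{PTCOR with State Feedback}
\begin{theorem}\label{thm:sf}
Suppose that Assumptions~\ref{ass:plant} and~\ref{ass:graph}, the ear condition for $(b_i)$, and \eqref{cond} hold. For every $\alpha>0$ there are gains $K_{ij}$ of order $k$ such that \eqref{do}--\eqref{sf} solves the PTCOR problem for all sufficiently large $\psi$, with $e=O(s^\alpha)$. Every summand in \eqref{do} and \eqref{sf} is bounded on $[0,\infty)$.
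\end{theorem}
\proofnow
Apply Lemma~\ref{lem:normal} to every follower. The channels of a component have total length $r_\C+b_\C\leq kb_\C$. Put $\kappa=k\sum_in_i$, and apply Lemma~\ref{lem:assign} to each component with $\Lambda\geq(\alpha+k+\kappa)I$. Set $\hat K_{ij}=0$ between different components, and define
\begin{equation}\label{gain}
K(t)=\begin{cases}\bar K+s^{-k}G\hat K(s)\Theta(s),&t<T,\\ \bar K,&t\geq T.\end{cases}
\end{equation}
This gain has order $k$ and respects the graph. By Lemma~\ref{lem:do}, and since $\tilde x=0$, for large $\psi$ we have
\begin{equation}\label{fast}
\tilde\upsilon,\ \tilde x=O(s^{\alpha+2k+2\kappa}),\qquad \tilde\upsilon=0,\ \tilde x=0\quad\text{for }t\geq T .
\end{equation}
Hence $\delta=O(s^{\alpha+k+2\kappa})$ in \eqref{err}. The vector $\eta=\Theta\bar x$ satisfies $\eta'=M\eta-\Theta B\delta$, where $M$ is formed from the closed loops of Lemma~\ref{lem:assign}. Lemma~\ref{lem:cascade} gives $\eta=O(s^{\alpha+k})$, and therefore
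\[
\tilde u=\bar K\bar x+O(s^\alpha),\qquad \dot{\bar x}=A_c\bar x+O(s^\alpha).
\]
So $\bar x$ has a limit $\bar x_T$ as $t\uparrow T$, and $\bar x=e^{-A_cs}\bar x_T+O(s^{\alpha+1})$. Since $\Theta(0)\bar x_T=0$, the limit belongs to $\prod_i\W_i$. This subspace is invariant under $A_c$ and is annihilated by $C+D\bar K$. Hence $e=O(s^\alpha)$.

For $t\geq T$ we have $\delta=0$ and $\dot{\bar x}=A_c\bar x$. By Lemma~\ref{lem:normal}(i), $\bar x$ is bounded and $e=0$. As $\upsilon_0$ is bounded, so are all states and inputs. The singular summands are bounded because $\tilde\upsilon$ and $\Theta_j(x_j-X_j\upsilon_j)=\eta_j-\Theta_jX_j\tilde\upsilon_j$ are $O(s^{\alpha+k})$.
\eproof

By linearity, $\|e(t)\|$ is at most a constant times $(T-t)^\alpha$ times the norm of the initial state, for all $t<T$. This is prescribed-time convergence in the sense of \cite[Definition~2.2]{Zuo}.

\subsection{PTCOR with Measurement Output Feedback}
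\begin{theorem}\label{thm:of}
Let Assumptions~\ref{ass:plant} and~\ref{ass:graph} hold, and let each $(C_i^\m,A_i)$ be observable. If the measurement output feedback controller solves the PTCOR problem, including convergence of $\hat x_i-x_i$, with gains $K_{ij}$ of order $k$ and $L_{ij}$ of order $k^\m$, then
\begin{equation}\label{cond2}
(k-1)\,b_\C\geq r_\C\quad\text{and}\quad k^\m c_\C\geq n_\C\qquad\text{for every component }\C .
\end{equation}
Conversely, \eqref{cond2} is sufficient if $\bar{\mathcal G}$ satisfies the ear condition both for $(b_i)$ and for $(c_i)$.
\end{theorem}
\proofnow
The estimation error satisfies
\begin{equation}\label{xtilde}
\dot{\tilde x}=(A-LC^\m)\tilde x+(E-LF^\m)\tilde\upsilon .
\end{equation}

(\textbf{\emph{Sufficiency}}) Reversing all edges preserves the components and the ear condition. Apply Lemma~\ref{lem:normal} to the controllable pairs $(-A_i\tp,(C_i^\m)\tp)$ with the whole state as output, so that $\W_i=\{0\}$. Then apply Lemma~\ref{lem:assign} on the reversed graph. With $\kappa^\m=k^\m\sum_in_i$, for any real diagonal $\Lambda$ with distinct entries we obtain a gain $K^\m$ of order $k^\m$ such that
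\[
\dot p=\big(-A\tp+(C^\m)\tp K^\m\big)p ,
\]
written in the variable $s$, has exponents $-\Lambda$ with loss $\kappa^\m$. Let $P$ be the corresponding change of variables. Put $L=(K^\m)\tp$ for $t<T$ and $L=0$ afterwards. This gain respects the original graph. The homogeneous part of \eqref{xtilde} is the adjoint of the system for $p$, so the change $(P^{-1})\tp$ shows that it has exponents $\Lambda$ with loss $\kappa^\m$.

Take $K$ from \eqref{gain}. Choose first $\Lambda$ and then $\psi$ large. Lemmas~\ref{lem:do} and~\ref{lem:cascade} then give \eqref{fast}, and the rest of the proof of Theorem~\ref{thm:sf} applies.

(\textbf{\emph{Necessity}}) Start all $\upsilon_j$ at zero. If also $\tilde x(0)=0$, the loop coincides with the state feedback loop, and the proof of Theorem~\ref{thm:main} gives the first inequality. Next let $\tilde x(0)$ be arbitrary on $\C$ and zero elsewhere. On $\C$ we obtain $\tilde x'=M\tilde x$ with $M=-A+LC^\m$, and all solutions tend to zero. The requirement $(C^\m)\tp(s^{k^\m}L)\tp p=O(s^{k^\m})$ defines a closed subspace of $\mathcal H$ of codimension at most $k^\m c_\C$, on which $M\tp p$ has no pole. Since \eqref{adj} has no nonzero bounded solution, Lemma~\ref{lem:index} gives $n_\C\leq k^\m c_\C$.
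\eproof

\begin{remark}
The lower bounds use the analyticity in Definition~\ref{def:order}. They make no claim about gains that oscillate or switch infinitely often, gains with several singular instants, or delayed or nonlinear feedback. The construction uses exact models of all followers of a component at the design stage. It minimizes the pole order, and we claim nothing about the size of the coefficients or about sensitivity to noise.
\end{remark}

\section{Examples}\label{sec:examples}
Both examples are solved in closed form, with a constant scalar reference $\upsilon_0$.

\subsection{Example 1: Order One without Full Rank}\label{ex:one}
Consider one follower with direct access to the leader:
\[
\dot x_{11}=-x_{11}+x_{12},\qquad\dot x_{12}=u_1,\qquad e_1=x_{12}-\upsilon_0 .
\]
Here $\W_1=\R\mathbf e_1$ and $r_1=0$, although $b_1=1<n_1$. The plant satisfies \cite[Assumption~3.1]{Zuo}, and $u_1=-2\mu e_1$ has the form considered there, with $\bar K=0$ and $K=[0,\,-2]$. It gives $e_1=e_1(0)(s/T)^2$ for $t<T$ and $e_1=0$ afterwards, with bounded state and input. Yet $BK$ has the eigenvalue zero, which \cite[Theorem~3.1]{Zuo} excludes.

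\subsection{Example 2: Two Followers Pool Their Inputs}
Let $\dddot q_1=u_1$, $\dot q_2=u_2$ and $e_i=q_i-\upsilon_0$. By Theorem~\ref{thm:main}, the least order is three if the followers have no link or a one-way link. With a two-way link it is $\lceil4/2\rceil=2$, and it is attained by
\[
u_1=\mu^2(q_2-\upsilon_2),\qquad
u_2=-18\mu(q_2-\upsilon_2)-120\ddot q_1-480\mu\dot q_1-840\mu^2(q_1-\upsilon_1).
\]
Indeed, for $\tilde\upsilon=0$ we have $e_2=s^2\dddot e_1$ and
\[
s^4\ddddot e_1+16s^3\dddot e_1+120s^2\ddot e_1+480s\dot e_1+840e_1=0 ,
\]
whose solutions are spanned by $s^4,s^5,s^6,s^7$. All tracking errors and both inputs tend to zero. The fundamental matrix and its inverse are Laurent polynomials in $s$, so variation of constants and Lemma~\ref{lem:do} give the same conclusion for any $\tilde\upsilon(0)$ when $\psi$ is large.

\section{Conclusion}\label{sec:conclusion}
For linear distributed feedforward controllers whose gains are analytic except for a pole of order $k$ at the prescribed time, PTCOR requires $(k-1)b_\C\geq r_\C$ in every strongly connected component. For controllable followers, under the standard assumptions and the ear condition, this inequality is also sufficient. The ear condition covers all directed graphs with multi-input followers and all networks with two-way links between followers. For single-input followers on general directed graphs the inequality can fail to be sufficient, and the least pole order in that case remains open.

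\begin{thebibliography}{99}
\bibitem{SuHuang} Y. Su and J. Huang, ``Cooperative output regulation of linear multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~4, 2012.
\bibitem{Song} Y. Song, Y. Wang, J. Holloway, and M. Krsti\'c, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp.~243--251, 2017.
\bibitem{Holloway} J. Holloway and M. Krsti\'c, ``Prescribed-time observers for linear systems in observer canonical form,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~9, pp.~3905--3912, 2019.
\bibitem{Wang} Y. Wang, Y. Song, D. J. Hill, and M. Krsti\'c, ``Prescribed-time consensus and containment control of networked multiagent systems,'' \emph{IEEE Trans. Cybern.}, vol.~49, no.~4, 2019.
\bibitem{Chen} C. Chen, Y. Han, S. Zhu, and Z. Zeng, ``Prescribed-time cooperative output regulation of heterogeneous multiagent systems,'' \emph{IEEE Trans. Ind. Informat.}, vol.~20, 2024.
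\bibitem{Zuo} G. Zuo, L. Zhu, Y. Wang, and Z. Chen, ``Prescribed-time cooperative output regulation of linear heterogeneous multi-agent systems,'' arXiv:2407.11408, 2024.
\bibitem{Zhou} B. Zhou, ``Finite-time stability analysis and stabilization by bounded linear time-varying feedback,'' \emph{Automatica}, vol.~121, 109191, 2020.
\bibitem{Xie} Q. Xie and B. Zhou, ``Semi-global exact prescribed-time stabilization of linear systems by bounded linear time-varying feedback,'' arXiv:2609.07281, 2026.
\bibitem{Shakouri} A. Shakouri, ``On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems,'' \emph{Automatica}, vol.~140, 110173, 2022.
\bibitem{AbdelAal} O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, ``Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.
\bibitem{HSW} W. A. Harris, Y. Sibuya, and L. Weinberg, ``Holomorphic solutions of linear differential systems at singular points,'' \emph{Arch. Rational Mech. Anal.}, vol.~35, 1969.
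\bibitem{Malgrange} B. Malgrange, ``Sur les points singuliers des \'equations diff\'erentielles,'' \emph{Enseign. Math.}, vol.~20, pp.~147--176, 1974.
\bibitem{Heymann} M. Heymann, ``Comments on `On pole assignment in multi-input controllable linear systems','' \emph{IEEE Trans. Autom. Control}, vol.~13, no.~6, 1968.
\bibitem{Astolfi} D. Astolfi and L. Marconi, ``A high-gain nonlinear observer with limited gain power,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~11, 2015.
\bibitem{Wasow} W. Wasow, \emph{Asymptotic Expansions for Ordinary Differential Equations}. Interscience, 1965.
\bibitem{Drew} J. H. Drew, C. R. Johnson, D. D. Olesky, and P. van den Driessche, ``Spectrally arbitrary patterns,'' \emph{Linear Algebra Appl.}, vol.~308, 2000.
\bibitem{Garnett} C. Garnett and B. L. Shader, ``The nilpotent-centralizer method for spectrally arbitrary patterns,'' \emph{Linear Algebra Appl.}, vol.~438, 2013.
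\bibitem{Moser} J. Moser, ``The order of a singularity in Fuchs' theory,'' \emph{Math. Z.}, vol.~72, 1960.
\bibitem{vdPS} M. van der Put and M. F. Singer, \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.
\bibitem{TSH} H. L. Trentelman, A. A. Stoorvogel, and M. Hautus, \emph{Control Theory for Linear Systems}. Springer, 2001.
\bibitem{Bergsma} H. Bergsma, K. N. Vander Meulen, and A. Van Tuyl, ``Potentially nilpotent patterns and the nilpotent-Jacobian method,'' \emph{Linear Algebra Appl.}, vol.~436, no.~12, pp.~4433--4445, 2012.
\bibitem{Kim} I.-J. Kim, B. L. Shader, K. N. Vander Meulen, and M. West, ``Spectrally arbitrary pattern extensions,'' \emph{Linear Algebra Appl.}, vol.~517, pp.~120--128, 2017.
\end{thebibliography}
\end{document}
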